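\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Z{\mathbb Z}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{On the minimax rate of density estimation for short memory linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X_t=\sum a_i\varepsilon_{t-i}$ be a linear process with a bounded marginal density of Sobolev smoothness $s$. We show that short memory does not guarantee the i.i.d.\ rate of density estimation, whatever estimator is used. For absolutely summable coefficients and innovations of finite variance, the minimax integrated mean squared error is $n^{-s/(s+1)}$ up to a logarithmic factor. More generally, under bounds on $\sum|a_i|^\gamma$ and $\E|\varepsilon_0|^{2\gamma}$, the minimax exponent is $2s/(2s+\max\{1,2\gamma\})$. A linear wavelet estimator attains it with no regularity of the innovations, which may be discrete. We also find the exponent for innovations of given smoothness, and hence the sharp thresholds at which the i.i.d.\ rate returns. Finally, we construct a single process with $\pm1$ innovations on which the wavelet estimator shows the slower rate for every choice of resolution level.

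\vskip.2cm\noindent{\bf Keywords}: linear process, short memory, density estimation, minimax lower bound, wavelet method, covariance inequality
\end{abstract}

\section{Introduction}

Suppose that we observe $X_1,\dots,X_n$ from the linear process
\begin{equation}\label{lp}
X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i},
\end{equation}
with real coefficients $a_i$ and i.i.d.\ real innovations $\varepsilon_i$, and that we wish to estimate the density $f$ of $X_t$. For independent data and densities of smoothness $s$, the minimax integrated mean squared error (IMSE) has order $n^{-2s/(2s+1)}$. We ask whether the same is true for linear processes with short memory.

Many results point to a positive answer. Hall and Hart (1990) and Mielniczuk (1997) showed that dependence adds to the IMSE of a kernel estimator only a term proportional to the variance of the sample mean. Wu and Mielniczuk (2002) proved asymptotic normality for summable coefficients and a Lipschitz innovation density. For a fixed invertible process with smooth innovations and fast decaying coefficients, Schick and Wefelmeyer (2007) even obtained the parametric rate. Our starting point is Beknazaryan, Sang and Adamic (2022). They proved that a linear wavelet estimator has IMSE $O(n^{-2s/(2s+1)})$ with $s=M\beta_0$, when $\sum|a_i|^\gamma<\infty$, at least $M$ coefficients are nonzero, and the characteristic function of the innovations decays with order $\beta_0\ge\gamma$ and satisfies a moment type condition at the origin. Optimality is judged there by comparison with independent data. All these works impose regularity on the innovations. This regularity makes $f$ smooth and also controls the variance, so the role of short memory itself remains unclear.

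Dedecker and Prieur (2005) and Dedecker and Merlev\`ede (2017) bound the integrated variance by sums of weak dependence coefficients; see also Gannaz and Wintenberger (2010) for wavelets. Their results allow discrete innovations. For linear processes they are applied through a rate of decay for the tail of the series \eqref{lp}, which summability does not provide. In the negative direction, Adams and Nobel (1998) showed that no density estimator is consistent for all ergodic processes. We know of no earlier minimax lower bound for short memory linear processes that exceeds the i.i.d.\ rate.

In this work we determine the minimax exponent under the short memory conditions $\sum|a_i|^\gamma\le B$ and $\E|\varepsilon_0|^{2\gamma}\le B$. It equals the i.i.d.\ exponent if and only if $\gamma\le1/2$. In the classical case $\gamma=1$ it is $2s/(2s+2)$, as for a density on the plane. The lower bound holds even if the coefficients are known. It comes from a fine oscillation of the innovation density, which many small coefficients shift by an amount that is nearly constant on long arithmetic progressions of times. The matching upper bound comes from a covariance inequality for two linear forms that uses only the boundedness of their marginal densities.

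Section \ref{main} states the results. Section \ref{proofs} proves the upper bounds, then the lower bounds, and then the result on a single process.

We write $\iota$ for the imaginary unit, $\widehat g(u)=\int e^{-\iota ux}g(x)dx$, and $\|g\|_{H^s}^2=(2\pi)^{-1}\int(1+u^2)^s|\widehat g(u)|^2du$. The characteristic functions of $X_0$ and $\varepsilon_0$ are $\phi$ and $\phi_\varepsilon$. For complex variables, $\Cov(Y,Z)=\E Y\overline Z-\E Y\,\E\overline Z$. The centered normal density of variance $v$ is $\mathfrak n_v$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is the squared Hellinger distance. Positive constants $c,C$ depend only on the fixed parameters and the wavelets, and may change between occurrences.

\section{Main results}\label{main}

Let $\varphi$ and $\psi$ be the scaling function and the mother wavelet of a real orthonormal multiresolution analysis. Put $\varphi_{jk}(x)=2^{j/2}\varphi(2^jx-k)$, and define $\psi_{jk}$ likewise. For an integer $j_n\ge0$, the linear wavelet estimator is
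\begin{equation}\label{est}
\hat f_n=\sum_{k\in\Z}\Big(\frac1n\sum_{t=1}^n\varphi_{0k}(X_t)\Big)\varphi_{0k}
+\sum_{j=0}^{j_n}\sum_{k\in\Z}\Big(\frac1n\sum_{t=1}^n\psi_{jk}(X_t)\Big)\psi_{jk}.
\end{equation}
Fix $s>0$, $\gamma\in(0,1]$ and $B\ge1$. For Assumption \ref{A2}, fix also $p\in(0,\gamma]$, $\beta\in[0,s]$ and an integer $M\ge1$.

\begin{assumption}\label{A1}
We have $\sum_i|a_i|^\gamma\le B$ and $\E|\varepsilon_0|^{2\gamma}\le B$, and $X_0$ has a density $f$ with $\|f\|_\infty\le B$ and $\|f\|_{H^s}\le B$.
\end{assumption}

\begin{assumption}\label{A2}
We have $\sum_i|a_i|^p\le B$. For some $k\ge0$, at most $M$ of $a_0,\dots,a_k$ are nonzero and $\sum_{i\le k}a_i\varepsilon_{-i}$ has a density $g$ with $\|g\|_{H^\beta}\le B$.
\end{assumption}

\begin{assumption}\label{A3}
The functions $\varphi,\psi$ are compactly supported and of class $C^2$, and $\psi$ has $\lceil s\rceil$ vanishing moments.
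\end{assumption}

The first two bounds in Assumption \ref{A1} make the series \eqref{lp} converge absolutely almost surely. The basic case of Assumption \ref{A2} is $k=0$ and $a_0=1$, where $g$ is the innovation density. Daubechies wavelets of high enough order satisfy Assumption \ref{A3} (Daubechies (1992)).

Let $\mathcal C_1$ be the class of processes satisfying Assumption \ref{A1}, and let $\mathcal C_2$ be the class satisfying Assumptions \ref{A1} and \ref{A2}. The minimax IMSE over a class $\mathcal C$ is
\[
R_n(\mathcal C)=\inf_{T_n}\sup_{\mathcal C}\E\|T_n-f\|_2^2,
\]
where $T_n$ ranges over all estimators based on $X_1,\dots,X_n$. Below, $B_0(s)$ is a constant depending only on $s$.

\begin{theorem}\label{T1}
Let Assumption \ref{A3} hold and $B\ge B_0(s)$. Put
\[
D=\max\{1,2\gamma\},\qquad j_n=\Big\lceil\frac{\log_2n}{2s+D}\Big\rceil .
\]
Then, for all large $n$,
\begin{equation}\label{rate}
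c\,(n\,l_n)^{-\frac{2s}{2s+D}}\le R_n(\mathcal C_1)\le\sup_{\mathcal C_1}\E\|\hat f_n-f\|_2^2\le C\,n^{-\frac{2s}{2s+D}},
\end{equation}
where $l_n=1$ if $D=1$ and $l_n=(\log n)^3$ if $D>1$.
\end{theorem}

The next theorem shows how faster summability and smoother innovations reduce the loss.

\begin{theorem}\label{T2}
Theorem \ref{T1} holds with $\mathcal C_2$ in place of $\mathcal C_1$ and with
\[
D=\max\{1,\lambda-2\beta\},\qquad\text{where}\quad\frac1\lambda=\frac1p-\frac1{2\gamma}.
\]
\end{theorem}

Note that $\lambda\le2\gamma$, with equality when $p=\gamma$. For innovations of finite variance we obtain the following.

\begin{corollary}
Let $\gamma=1$ and $B\ge B_0(s)$. Then $R_n(\mathcal C_1)=n^{-s/(s+1)+o(1)}$. Moreover, $R_n(\mathcal C_2)=O(n^{-2s/(2s+1)})$ if and only if $2p/(2-p)\le1+2\beta$. For $p=1$ this condition is $\beta\ge1/2$, and for $\beta=0$ it is $p\le2/3$.
\end{corollary}

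The least favorable processes in these theorems depend on $n$, and their filters have lags larger than $n$. For the wavelet estimator, the exponent $s/(s+1)$ is sharp even when the process is held fixed.

\begin{theorem}\label{T3}
Let Assumption \ref{A3} hold and $\theta>s/(s+1)$. There is a process \eqref{lp} with $\P(\varepsilon_0=\pm1)=1/2$, $\sum|a_i|<\infty$ and a bounded, compactly supported density $f\in H^s$, such that
\[
\limsup_{n\to\infty}\ n^\theta\inf_{j_n\ge0}\E\|\hat f_n-f\|_2^2=\infty .
\]
\end{theorem}

\begin{remark}\normalfont
When $D>1$, the lower bound compares two processes with the same coefficients, so knowledge of the coefficients does not help. These satisfy $a_0=1$ and $\sum_{i\ge1}|a_i|\to0$, so the processes are uniformly invertible. For $\gamma=1$ the innovation densities can be taken between $\frac12\mathfrak n_1$ and $\frac32\mathfrak n_1$. Thus the loss is caused neither by heavy tails nor by large correlations.
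\end{remark}

\begin{remark}\normalfont
The upper bound in Theorem \ref{T2} does not use the boundedness of $f$, and it uses the moment condition only through \eqref{w} below. With $p=\gamma$ and $s=\beta=M\beta_0$, it therefore contains the theorem of Beknazaryan, Sang and Adamic (2022), with $\beta_0\ge\gamma$ relaxed to $M\beta_0\ge\gamma-1/2$.
\end{remark}

\begin{remark}\normalfont
For $D>1$ we identify the exponent but do not close the logarithmic gap in \eqref{rate}. The level $j_n$ depends on $s$ and $D$, and adaptation is not considered here.
\end{remark}

\section{Proofs}\label{proofs}

Put $J=j_n+1$. The estimator \eqref{est} equals $\sum_k\big(n^{-1}\sum_t\varphi_{Jk}(X_t)\big)\varphi_{Jk}$. Hence $\E\|\hat f_n-f\|_2^2=I_1+I_2$, where
\[
I_1=\sum_{k\in\Z}\Var\Big(\frac1n\sum_{t=1}^n\varphi_{Jk}(X_t)\Big),\qquad
I_2=\sum_{j\ge J}\sum_{k\in\Z}\Big(\int\psi_{jk}f\Big)^2 .
\]
Let $\Delta_n(u)=n^{-1}\sum_{t=1}^ne^{\iota uX_t}-\phi(u)$. In Subsection \ref{cov} we prove that
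\begin{equation}\label{key}
\int_{-U}^U\E|\Delta_n(u)|^2du\le\frac{CU^D}{n},\qquad U\ge1,
\end{equation}
on each of the two classes, with its own value of $D$. Subsection \ref{wav} deduces bounds for $I_1$ and $I_2$. Subsections \ref{two} and \ref{hell} give the lower bounds and complete the proofs of Theorems \ref{T1} and \ref{T2}. Subsection \ref{fixed} proves Theorem \ref{T3}.

\subsection{Estimation of $\int\E|\Delta_n(u)|^2du$}\label{cov}

Let $w(u)=(1-|\phi_\varepsilon(u)|^2)^{1/2}$ be the standard deviation of $e^{\iota u\varepsilon_0}$. Since $1-\cos x\le2|x|^{2\gamma}$,
\begin{equation}\label{w}
w(u)^2=\E\big[1-\cos(u(\varepsilon_0-\varepsilon_1))\big]\le C\min\{1,|u|^{2\gamma}\}.
\end{equation}
In the next two lemmas, $D=\max\{1,2\gamma\}$, $\E|\varepsilon_0|^{2\gamma}\le B$, and all coefficient sequences belong to $\ell^\gamma$. For such a sequence $d$, put $\Phi_d(u)=\prod_i|\phi_\varepsilon(d_iu)|$. The first lemma uses the classical link between characteristic functions and concentration (Esseen (1968)).

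\begin{lemma}\label{L1}
Suppose that $X=\sum_{i\ge0}a_i\varepsilon_i$ has a density bounded by $B$, and let $\delta=\sum_i|d_i-a_i|^{2\gamma}$. Then
\[
\int_{-U}^U\Phi_d(u)^2du\le C(1+U\delta^{1/D}),\qquad U\ge1 .
\]
\end{lemma}

\begin{proof}
Let $S=\sum d_i\varepsilon_i$ and $T=\sum(d_i-a_i)(\varepsilon_i-\mu)$, where $\mu=\E\varepsilon_0$ if $2\gamma>1$ and $\mu=0$ otherwise. Then $\E|T|^{2\gamma}\le C\delta$, by the inequality of von Bahr and Esseen (1965) in the first case and by subadditivity in the second. Hence $\E\min\{1,|T|\}\le C\delta^{1/D}$.

Let $(X',S',T')$ be an independent copy of $(X,S,T)$. We have $S-S'=X-X'+T-T'$, and $X'$ is independent of $(X,T)$. By symmetry, for $h>0$,
\[
\P(|S-S'|\le h)\le2\P(|X-X'|\le h+2|T|)\le2\E\min\{1,2B(h+2|T|)\}\le C(h+\delta^{1/D}).
\]
As $\Phi_d^2$ is the characteristic function of $S-S'$,
\[
\int_\R e^{-u^2/(2U^2)}\Phi_d(u)^2du=\sqrt{2\pi}\,U\,\E e^{-U^2(S-S')^2/2}
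=\sqrt{2\pi}\,U\int_0^\infty xe^{-x^2/2}\,\P\Big(|S-S'|\le\frac xU\Big)dx .
\]
The lemma follows.
\end{proof}

\begin{lemma}\label{L2}
Suppose that $X=\sum_{i\ge0}a_i\varepsilon_i$ and $Y=\sum_{i\ge0}b_i\varepsilon_i$ have densities bounded by $B$. Then
\[
\int_{-U}^U\big|\Cov(e^{\iota uX},e^{\iota uY})\big|\,du\le CU^D\sum_i|a_ib_i|^\gamma,\qquad U\ge1 .
\]
Consequently, \eqref{key} holds on $\mathcal C_1$ with $D=\max\{1,2\gamma\}$.
\end{lemma}

\begin{proof}
Put $\Gamma=\sum_j|a_jb_j|^\gamma$ and $A=\{j:|a_j|\ge|b_j|\}$. Note that $\sum_j\min\{|a_j|,|b_j|\}^{2\gamma}\le\Gamma$.

Suppose first that $U^D\Gamma\ge1$. Let $d=(a-b)1_A$ and $d'=(b-a)1_{A^c}$. Then $|\E e^{\iota u(X-Y)}|=\Phi_d(u)\Phi_{d'}(u)$ and $|d_j-a_j|=|d'_j-b_j|=\min\{|a_j|,|b_j|\}$. The covariance is at most $\Phi_d\Phi_{d'}+\Phi_a\Phi_b$ in modulus. By the Cauchy--Schwarz inequality and Lemma \ref{L1}, its integral is at most $C(1+U\Gamma^{1/D})\le CU^D\Gamma$.

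Now suppose that $U^D\Gamma<1$. We decouple one innovation at a time. Let
\[
\Pi_i(u)=\prod_{j<i}\phi_\varepsilon(a_ju)\phi_\varepsilon(-b_ju)\prod_{j\ge i}\phi_\varepsilon((a_j-b_j)u).
\]
Then $\Pi_0=\E e^{\iota u(X-Y)}$ and $\Pi_i\to\E e^{\iota uX}\E e^{-\iota uY}$, so the covariance is $\sum_i(\Pi_i-\Pi_{i+1})$. Fix $i$, and define $d,d'$ by $d_i=d'_i=0$ and, for $j\ne i$,
\[
d_j=(a_j-b_j1_{\{j>i\}})1_A(j),\qquad d'_j=(b_j-a_j1_{\{j>i\}})1_{A^c}(j).
\]
Since $|\Cov(e^{\iota ua_i\varepsilon_0},e^{\iota ub_i\varepsilon_0})|\le w(a_iu)w(b_iu)$, we have
\begin{equation}\label{tel}
|\Pi_i(u)-\Pi_{i+1}(u)|\le w(a_iu)\Phi_d(u)\cdot w(b_iu)\Phi_{d'}(u).
\end{equation}
Here $\sum_j|d_j-a_j|^{2\gamma}\le\Gamma+|a_i|^{2\gamma}$. Put $x=U^D|a_i|^{2\gamma}$. Lemma \ref{L1}, \eqref{w} and $U^{2\gamma}\le U^D$ give
\[
\int_{-U}^Uw(a_iu)^2\Phi_d(u)^2du\le C\min\{1,x\}(1+x^{1/D})\le Cx .
\]
The same bound holds for $(b,d')$. By the Cauchy--Schwarz inequality, the integral of \eqref{tel} over $[-U,U]$ is at most $CU^D|a_ib_i|^\gamma$. Summing over $i$ proves the inequality.

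Finally, apply it to $(X_0,X_t)$, with $a_i=0$ for $i<0$. Since $n\E|\Delta_n(u)|^2\le\sum_{t\in\Z}|\Cov(e^{\iota uX_0},e^{\iota uX_t})|$ and $\sum_t\sum_i|a_ia_{i+t}|^\gamma\le B^2$, we obtain \eqref{key}.
\end{proof}

For $\mathcal C_2$ we use the projection method, as in Sang, Sang and Xu (2018) and Beknazaryan, Sang and Adamic (2022).

\begin{lemma}\label{L3}
The bound \eqref{key} holds on $\mathcal C_2$ with $D=\max\{1,\lambda-2\beta\}$.
\end{lemma}

\begin{proof}
Let $\mathcal F_t=\sigma(\varepsilon_j:j\le t)$ and $\mathcal P_tY=\E[Y|\mathcal F_t]-\E[Y|\mathcal F_{t-1}]$. Then $e^{\iota uX_t}-\phi(u)=\sum_{i\ge0}\mathcal P_{t-i}e^{\iota uX_t}$, and the $i$th term has $L^2$ norm
\[
v_i=w(a_iu)\prod_{j<i}|\phi_\varepsilon(a_ju)| .
\]
For fixed $i$ these terms are orthogonal in $t$, so $n\E|\Delta_n(u)|^2\le(\sum_iv_i)^2$.

With $k$ and $g$ as in Assumption \ref{A2}, we have $\sum_{i\le k}v_i\le M$. For $i>k$ we have $v_i=|\widehat g(u)|v'_i$, where $v'_i=w(a_iu)\prod_{k<j<i}|\phi_\varepsilon(a_ju)|$. The sum $\sum_{i>k}(v'_i)^2$ telescopes and is at most $1$, while $v'_i\le C|a_iu|^\gamma$ by \eqref{w}. Put $x=(1+|u|)^{-\lambda/p}$. At most $Bx^{-p}$ coefficients exceed $x$ in modulus. Applying the Cauchy--Schwarz inequality to those indices gives
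\[
\sum_{i>k}v'_i\le(Bx^{-p})^{1/2}+C|u|^\gamma x^{\gamma-p}B\le C(1+|u|)^{\lambda/2}.
\]
Hence $n\E|\Delta_n(u)|^2\le C+C(1+|u|)^\lambda|\widehat g(u)|^2$. It remains to integrate and use $\|g\|_{H^\beta}\le B$.
\end{proof}

\subsection{Estimation of $I_1$ and $I_2$}\label{wav}

\begin{lemma}\label{L4}
Let Assumption \ref{A3} hold. If $\|f\|_{H^s}\le B$ and \eqref{key} holds with $D\le2$, then $I_1\le C2^{JD}/n$ and $I_2\le C2^{-2Js}$.
\end{lemma}

\begin{proof}
Let $\chi\in\{\varphi,\psi\}$, so that $|\widehat\chi(v)|\le C(1+|v|)^{-2}$. Let $\nu$ be a finite signed measure and $\check\nu(u)=\int e^{\iota ux}d\nu(x)$. By Fourier inversion, the numbers $\int\chi_{jk}d\nu$, $k\in\Z$, are the Fourier coefficients of the $2\pi$-periodization of $2^{j/2}\widehat\chi(v)\check\nu(2^jv)$. Parseval's identity and the Cauchy--Schwarz inequality with the summable weights $(1+|v+2\pi l|)^{-3/2}$, $l\in\Z$, give
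\[
\sum_k\Big|\int\chi_{jk}d\nu\Big|^2\le C\int_\R(1+2^{-j}|u|)^{3/2}|\widehat\chi(2^{-j}u)|^2|\check\nu(u)|^2du .
\]
Taking $\chi=\varphi$ and $\check\nu=\Delta_n$, we get
\[
I_1\le C\sum_{l\ge0}2^{-5l/2}\int_{|u|\le2^{J+l}}\E|\Delta_n(u)|^2du\le\frac{C2^{JD}}n .
\]
The vanishing moments give $(1+|v|)^{3/2}|\widehat\psi(v)|^2\le C|v|^{2s}$. Taking $\chi=\psi$ and $\check\nu=\phi$, we see that level $j$ contributes at most $C2^{-2js}$ to $I_2$.
\end{proof}

\subsection{Two least favorable processes}\label{two}

In this subsection and the next, $D=\lambda-2\beta>1$, so that $1<\lambda\le2\gamma\le2$. Fix $\kappa\in(0,1)$, to be chosen later. All statements are for $n$ large, depending on $\kappa$, and the constants $c,C$ do not depend on $\kappa$. Put
\begin{gather*}
U=(n\log^3n)^{1/(2s+D)},\qquad\ell=\log U,\qquad L=\lfloor U^\lambda/\ell^2\rfloor,\qquad m=\lfloor L/\ell\rfloor,\qquad N=\lceil n/m\rceil,\\
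\rho=\tfrac12U^{-\beta},\qquad z=\kappa U^{\beta-s},\qquad q=\ell^2/L,\qquad R=q^{-1/(2\gamma)} .
\end{gather*}
For $\omega=\pm1$ define
\begin{equation}\label{hard}
\varepsilon_t=\xi_t+R\tau_tG_t,\qquad X_t=\varepsilon_t+a\sum_{i=m}^{m+L-1}\varepsilon_{t-iN}.
\end{equation}
Here all $\xi_t,\tau_t,G_t$ are independent, $\tau_t$ is Bernoulli with mean $q$, $G_t$ is standard normal, and $\xi_t$ has density
\[
\mathfrak n_1(x)(1+\omega\rho\sin Ux).
\]
Let $f_\omega$ be the density of $X_t$. To define $a$, put
\[
\zeta(u)=\big[e^{-a^2u^2/2}\big(1-q+qe^{-a^2R^2u^2/2}\big)\big]^L .
\]
As $a$ increases, $\zeta(U)$ decreases continuously from $1$ to $0$. We choose $a>0$ so that $\zeta(U)=z$.

Thus the sum in \eqref{hard} damps the oscillation from $\rho$ to $\rho z\asymp U^{-s}$. Damped oscillations are a standard device in lower bounds for deconvolution (Fan (1991), Butucea and Tsybakov (2008)). The additional feature here is that $m$ observations share nearly the same noise, and we will see that together they carry information only $O(z^2)$ about $\omega$.

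Put $\eta=a^2R^2U^2/2$. Since $La^2U^2/2+\ell^2(1-e^{-\eta})\le-\log z\le(s+1)\ell$, we have
\begin{equation}\label{par}
La^2U^2\le C\ell,\qquad\eta\le C/\ell,\qquad a\le C\ell^{-1/2}(\ell^2/L)^{1/(2\gamma)}U^{-1}.
\end{equation}
If $\gamma=1$, the third bound also follows from the first, and one may take $R=0$ throughout.

\begin{lemma}\label{L5}
For $B\ge B_0(s)$, both processes \eqref{hard} belong to $\mathcal C_2$, and $\|f_1-f_{-1}\|_2^2\ge c\kappa^2U^{-2s}$.
\end{lemma}

\begin{proof}
By \eqref{par} and $\lambda\le2\gamma$,
\[
L^{1/p}a\le C\ell^{1/\gamma-1/2}L^{1/\lambda}U^{-1}\le C\ell^{1/\gamma-2/\lambda-1/2}\le C\ell^{-1/2}.
\]
Hence $\sum|a_i|^\gamma\le\sum|a_i|^p=1+o(1)$. The variable $|\xi_0|$ has the law of $|G_0|$, and $R^{2\gamma}q\le1$, so $\E|\varepsilon_0|^{2\gamma}\le4$. Also $\|f_\omega\|_\infty\le\frac32\|\mathfrak n_1\|_\infty\le1$. The characteristic function of $\xi_0$ is
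\begin{align*}
\phi_\xi(u)&=e^{-u^2/2}+\frac{\iota\omega\rho}2\big(e^{-(u-U)^2/2}-e^{-(u+U)^2/2}\big)\\
&=e^{-u^2/2}\big(1+\iota\omega\rho e^{-U^2/2}\sinh(Uu)\big).
\end{align*}
By the first expression, the innovation density has $H^\beta$ norm bounded by a constant depending only on $s$. So Assumption \ref{A2} holds with $k=0$.

By the second expression and $a\to0$, we have $\phi_\varepsilon(au)^L=\zeta(u)(1+o(1))$ uniformly for $|u|\le2U$. In the same range, \eqref{par} gives
\[
|(\log\zeta)'(u)|\le(La^2+2qLa^2R^2)|u|\le C\ell/U .
\]
Therefore $\phi_\varepsilon(au)^L=z(1+o(1))$ uniformly for $\big||u|-U\big|\le\ell$. As $\phi(u)=\phi_\varepsilon(u)\phi_\varepsilon(au)^L$, we obtain
\[
|\phi(u)|\le e^{-u^2/2}+e^{-(|u|-U)^2/2}\big(2\rho z+1_{\{||u|-U|>\ell\}}\big).
\]
Since $2\rho z\le U^{-s}$ and $U^{2s}e^{-\ell^2/2}\to0$, the norm $\|f_\omega\|_{H^s}$ is bounded by a constant depending only on $s$. Finally, uniformly for $|u-U|\le1$,
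\[
\phi(u)=\frac{\iota\omega}2\rho z\,e^{-(u-U)^2/2}(1+o(1)).
\]
Plancherel's theorem gives $\|f_1-f_{-1}\|_2^2\ge c\rho^2z^2$.
\end{proof}

\subsection{Estimation of the Hellinger distance}\label{hell}

The vectors $(X_{r+lN})_{0\le l<m}$, $r=1,\dots,N$, together contain the sample. They are i.i.d., because they use innovations from different residue classes modulo $N$. Their common law $Q_\omega$ is that of
\[
Y_l=\varepsilon_l+a\sum_{i=m}^{m+L-1}\varepsilon_{l-i},\qquad0\le l<m .
\]

\begin{lemma}\label{L6}
$H^2(Q_1,Q_{-1})\le Cz^2$.
\end{lemma}

\begin{proof}
Write $Y=\varepsilon^++A\varepsilon^-$, where $\varepsilon^+=(\varepsilon_0,\dots,\varepsilon_{m-1})$ and $\varepsilon^-=(\varepsilon_{-1},\dots,\varepsilon_{-(m+L-1)})$. Define $\xi^+$ and $\xi^-$ in the same way. By \eqref{par}, the operator norm of the matrix $A$ satisfies $\|A\|^2\le mLa^2\le C_1m\ell/U^2$.

\smallskip\noindent{\it Step 1. The oscillation of $\xi^-$ is negligible.}
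By Gaussian conditioning, the convolution of $\mathfrak n_v(x)(1+r\sin Wx)$ with $\mathfrak n_h$ is
\begin{equation}\label{conv}
\mathfrak n_{v+h}(x)\Big(1+r\exp\Big\{-\frac{W^2vh}{2(v+h)}\Big\}\sin\frac{Wvx}{v+h}\Big).
\end{equation}
Take $h=U^{-2}$, $v=1-h$, $W=U/v$ and $r=\omega\rho e^{1/(2v)}$. Then $|r|\le1$, and \eqref{conv} is the density of $\xi_0$. So $\xi^+$ contains, in law, an independent normal summand with covariance matrix $U^{-2}I$.

Put $\sigma^2=1/(C_1m\ell)$. Then $\sigma^2AA^\top\le U^{-2}I$, so that summand in turn contains an independent summand $\sigma AG'$, where $G'$ is a standard normal vector. Hence $Y$ is distributed as $A(\xi^-+\sigma G')$ plus a vector independent of $(\xi^-,G')$. By \eqref{conv}, the density of each coordinate of $\xi^-+\sigma G'$ differs from $\mathfrak n_{1+\sigma^2}$ in $L^1$ by at most
\[
e^{-U^2\sigma^2/4}\le e^{-c\ell^2},
\]
because $m\ell\le L\le U^2/\ell^2$. Let $\tilde Q_\omega$ be the law of $Y$ when $\xi^-$ is replaced by a standard normal vector. Since $H^2$ is bounded by the $L^1$ distance,
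\begin{equation}\label{s1}
H^2(Q_\omega,\tilde Q_\omega)\le2Le^{-c\ell^2}=o(z^2).
\end{equation}

\smallskip\noindent{\it Step 2. A common Gaussian shift hides $\omega$.}
The $L'=L-m+1$ innovations with indices $-L,\dots,-m$ enter every $Y_l$ with weight $a$. Let $V$ be their total contribution under $\tilde Q_\omega$. Then $Y_l=\xi_l+V+Z_l$, where the vector $(Z_l)$ is independent of $(\xi^+,V)$ and its law does not involve $\omega$. Given the Bernoulli variables, $V$ is centered normal with variance
\[
v=a^2(L'+R^2K),\qquad K\sim\mathrm{Binomial}(L',q).
\]
Let $p_{\omega,v}$ be the conditional density of $(\xi_l+V)_{0\le l<m}$. The distance $H^2$ is jointly convex and does not increase when the same independent noise is added. Hence
\[
H^2(\tilde Q_1,\tilde Q_{-1})\le\E H^2(p_{1,v},p_{-1,v}).
\]
For $x\in\R^m$, completing the square gives
\[
\mathfrak n_v(y)\prod_l\mathfrak n_1(x_l-y)=p_*(x)\,\mathfrak n_{v'}(y-\mu_x),\qquad v'=\frac v{1+mv},
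\]
where $p_*(x)$ and $\mu_x$ do not depend on $y$ or $\omega$. Therefore
\[
p_{\omega,v}(x)=p_*(x)\int_\R\Psi_\omega(Uy)\,\mathfrak n_{v'}(y-\mu_x)dy,\qquad
\Psi_\omega(\vartheta)=\prod_l\big(1+\omega\rho\sin(Ux_l-\vartheta)\big).
\]
The functions $\Psi_\omega$ are positive and $2\pi$-periodic, and $\Psi_{-1}(\vartheta)=\Psi_1(\vartheta+\pi)$. So they have the same mean $\overline\Psi$ over a period.

Put $b=e^{-U^2v'/2}$ and suppose that $b\le1/8$. If $y$ has density $\mathfrak n_{v'}(\cdot-\mu_x)$, then the Fourier series of the density of $Uy$ modulo $2\pi$ shows that it is uniform up to a relative error $2\sum_{k\ge1}b^{k^2}\le3b$. By the positivity of $\Psi_\omega$,
\[
\Big|\frac{p_{\omega,v}(x)}{p_*(x)\overline\Psi}-1\Big|\le3b\qquad\text{for all $x$ and both $\omega$.}
\]
Thus $|p_{-1,v}/p_{1,v}-1|\le10b$ and $H^2(p_{1,v},p_{-1,v})\le100b^2$. If $b>1/8$, we use $H^2\le2\le128b^2$. It follows that
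\begin{equation}\label{s2}
H^2(\tilde Q_1,\tilde Q_{-1})\le128\,\E e^{-U^2v'} .
\end{equation}

\smallskip\noindent{\it Step 3. Averaging over $v$.}
Let $y=U^2v$. Since $m\le U^2\ell^{-3}$,
\[
U^2v'\ge\frac y{1+y\ell^{-3}}\ge\min\{y,\ell^{3/2}\}-1 .
\]
As $e^{-\ell^{3/2}}=o(z^2)$, it is enough to bound $\E e^{-y}$. For $q\le1/2$,
\[
1-q+qe^{-2\eta}=(1-q+qe^{-\eta})^2+q(1-q)(1-e^{-\eta})^2\le(1-q+qe^{-\eta})^2(1+4q\eta^2).
\]
Consequently,
\[
\E e^{-y}=\big[e^{-a^2U^2}(1-q+qe^{-2\eta})\big]^{L'}\le z^{2L'/L}e^{4qL\eta^2}\le Cz^2,
\]
because $qL\eta^2=\ell^2\eta^2\le C$ and $z^{-2m/L}\le z^{-2/\ell}\le C$. Together with \eqref{s1}, \eqref{s2} and the triangle inequality for $H$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Lemmas \ref{L2}, \ref{L3} and \ref{L4} bound the IMSE by $C(2^{JD}/n+2^{-2Js})$. The choice of $j_n$ gives the upper bounds.

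For the lower bounds it is enough to treat $\mathcal C_2$. Indeed $\mathcal C_2\subset\mathcal C_1$, and the two values of $D$ agree when $p=\gamma$ and $\beta=0$.

Let $D=1$. Since $\beta\le s$, the class $\mathcal C_2$ contains all i.i.d.\ sequences whose density is supported in $[-1,1]$ and has supremum and $H^s$ norms at most $B$. For these sequences and $B\ge B_0(s)$, the lower bound $cn^{-2s/(2s+1)}$ is classical. It follows from Assouad's lemma applied to smooth bumps of width $h=n^{-1/(2s+1)}$ and height $ch^s$; see Bretagnolle and Huber (1979) and Tsybakov (2009, Chapter 2).

Let $D>1$. We have $N\le1+Cn\ell^3U^{-\lambda}\le CU^{2s-2\beta}$. By Lemma \ref{L6} and the subadditivity of $H^2$ on products, the two laws of the sample are at squared Hellinger distance at most $CNz^2\le C\kappa^2$. Choose $\kappa$ so that this is at most $1/4$. Their total variation distance is then at most $1/2$, so every test of $\omega$ errs with probability at least $1/4$ under one of them. Given an estimator $T_n$, apply this to the test that selects the $f_\omega$ nearest to $T_n$. By Lemma \ref{L5},
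\[
\max_{\omega=\pm1}\E_\omega\|T_n-f_\omega\|_2^2\ge\frac1{16}\|f_1-f_{-1}\|_2^2\ge c\kappa^2(n\log^3n)^{-2s/(2s+D)} .
\]
\end{proof}

\subsection{A single process with $\pm1$ innovations}\label{fixed}

\begin{proof}[Proof of Theorem \ref{T3}]
Choose $\sigma>s$ and $\delta\in(0,1)$ with $\sigma/(\sigma+1-\delta)<\theta$, and an integer $r\ge\sigma+2$. For rapidly increasing integers $J_k$, put $K_0=0$ and
\begin{gather*}
K_k=J_k+\lfloor(1-\delta)J_k\rfloor,\qquad U_k=\pi2^{J_k},\qquad Q_k=2^{K_k-J_k},\\
L_k=\lceil2\sigma\pi^{-2}Q_k^2\log U_k\rceil,\qquad n_k=\lceil Q_k^2U_k^{2\sigma}\rceil .
\end{gather*}
We list the coefficients in stages $k=1,2,\dots$. Stage $k$ consists of three consecutive blocks:
\begin{enumerate}
\item[(a)] the numbers $2^{-i}$, $K_{k-1}<i\le J_k$, each repeated $r$ times;
\item[(b)] $L_k$ copies of $2^{-K_k}$;
\item[(c)] $n_k$ zeros.
\end{enumerate}
Block (b) has sum at most $CJ_k2^{-\delta J_k}$. We let $J_k$ grow so fast that $J_k>K_{k-1}+k^2$, $Q_k\ge4$, and the coefficients after stage $k$ sum to at most $(r+1)2^{-K_k}$. Then $\sum|a_i|<\infty$ and $X_0$ is bounded.

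\smallskip\noindent{\it Step 1. Smoothness.}
Let $\phi_k$ be the product of $|\cos(a_iu)|$ over the first $k$ stages, with $\phi_0=1$. It has period $\pi2^{K_k}$, and $|\phi|\le\phi_k$. Write $U=U_k$. Block (a) of stage $k$ contributes the factor $d(u)^r$, where
\[
d(u)=\Big|\frac{\sin(2^{-K_{k-1}}u)}{2^{J_k-K_{k-1}}\sin(2^{-J_k}u)}\Big| .
\]
For $|u|\le U/2$, write $u=v+l\pi2^{K_{k-1}}$ with $|v|\le\frac\pi22^{K_{k-1}}$. If $l\ne0$, then $d(u)\le\frac\pi2|v/u|$ and $|u|\ge\max\{1,|lv|\}$. Hence, for all $l$,
\begin{equation}\label{f1}
(1+|u|)^\sigma d(u)^r\le C(1+l^2)^{-1}(1+|v|)^\sigma .
\end{equation}
The function $\phi_{k-1}d^r$ has period $U$. For $|u|\le\frac\pi22^{K_k}$, now write $u=v+lU$ with $|v|\le U/2$. If $l\ne0$, then $(u/U)^2\ge|l|-2|v|/U$. Also $U^{2|v|/U}\le1+2|v|$ by convexity, and $\cos x\le e^{-x^2/2}$ for $|x|\le\pi/2$. So, for $l\ne0$,
\[
\cos^{L_k}(2^{-K_k}u)\le U^{-\sigma(u/U)^2}\le U^{-\sigma|l|}(1+2|v|)^\sigma\quad\text{and}\quad1+|u|\le2|l|U .
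\]
Hence, for all $l$,
\begin{equation}\label{f2}
(1+|u|)^\sigma\cos^{L_k}(2^{-K_k}u)\le C(1+l^2)^{-1}(1+|v|)^\sigma .
\end{equation}
By \eqref{f1}, \eqref{f2}, periodicity and induction, the $L^1$ and $L^2$ norms of $(1+|u|)^\sigma\phi_k(u)$ on $|u|\le\frac\pi22^{K_k}$ are at most $C^k$. The corresponding norms of $(1+|u|)^s\phi(u)$ on $\frac\pi22^{K_{k-1}}<|u|\le\frac\pi22^{K_k}$ are then at most $C^k2^{-(\sigma-s)K_{k-1}}$, which is summable. Thus $X_0$ has a bounded density $f\in H^s$.

\smallskip\noindent{\it Step 2. Reduction to one frequency.}
Take $n=n_k$ with $k$ large, and drop the index $k$ from $J_k,K_k,U_k,Q_k,L_k$. Write $X_t=Y_t+Z_t+T_t$, where $Z_t$ comes from block (b) of stage $k$, $Y_t$ from the earlier coefficients, and $T_t$ from the later ones. Then $Y_t\in y_0+2^{1-J}\Z$ for a constant $y_0$, and $U|T_t|\le C/Q$. Because of block (c), the vectors $(Z_t)_{1\le t\le n}$ and $(T_t)_{1\le t\le n}$ are independent. Moreover,
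\begin{equation}\label{spike}
|\phi(U)|=\cos^L(\pi/Q)\,|\E e^{\iota UT_0}|\ge cU^{-\sigma}.
\end{equation}
Let $j=j_n+1$ be arbitrary, and put $v=2^{-j}U=\pi2^{J-j}$. Then
\[
\int e^{\iota Ux}\hat f_n(x)dx=\frac1n\sum_{t=1}^nF(X_t),\qquad F(x)=\widehat\varphi(-v)\sum_{l\in\Z}e^{\iota vl}\varphi(2^jx-l).
\]
Both $\hat f_n$ and $f$ are supported in a fixed bounded interval. By the Cauchy--Schwarz inequality,
\begin{equation}\label{one}
\E\|\hat f_n-f\|_2^2\ge c\,\E\Big|\frac1n\sum_{t=1}^nF(X_t)-\phi(U)\Big|^2 .
\end{equation}
Recall that $|\widehat\varphi(0)|=1$ and that $\widehat\varphi$ vanishes on $2\pi\Z\setminus\{0\}$. By continuity, the nonzero values among $|\widehat\varphi(\pi2^i)|$, $i\in\Z$, are bounded away from zero. So either $F=0$, or $j\ge J$ and $|\widehat\varphi(v)|\ge c$. In the first case, \eqref{spike} shows that \eqref{one} is at least $cU^{-2\sigma}$.

\smallskip\noindent{\it Step 3. The variance in the second case.}
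Here $F$ is bounded and $F(x+2^{-J})=-F(x)$. So $F$ has period $2^{1-J}=2\pi/U$ and mean zero. By orthonormality, the mean of $|F|^2$ over a period is $|\widehat\varphi(v)|^2\ge c$. Since $\sum_l\varphi(\cdot-l)$ is constant,
\[
|F'(x)|\le2^j\sum_l|e^{\iota vl}-e^{\iota v2^jx}|\,|\varphi'(2^jx-l)|\le CU .
\]
Put $F_*(x)=\E F(y_0+x+T_0)$. The conditional expectation of $F(X_t)$ given $Z_1,\dots,Z_n$ is $F_*(Z_t)$, and $|F_*(x)-F(y_0+x)|\le C/Q$.

For each integer $l\ne0$, $|\E e^{\iota lUZ_0}|=|\cos(\pi l/Q)|^L\to0$ as $k\to\infty$. Thus $UZ_0$ modulo $2\pi$ converges in law to the uniform distribution. The functions $\vartheta\mapsto F(y_0+\vartheta/U)$ are uniformly bounded and uniformly Lipschitz. Hence $\Var F_*(Z_0)\ge c$ for large $k$, uniformly in $j$.

Let $c_t=\Cov(F_*(Z_0),F_*(Z_t))$. As the weights in block (b) are equal, $c_t$ is the variance of the conditional expectation of $F_*(Z_0)$ given the innovations shared by $Z_0$ and $Z_t$. So $c_t\ge0$. Also
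\[
c_t=c_0-\tfrac12\E|F_*(Z_0)-F_*(Z_t)|^2\ge c-CU^24^{-K}|t|\ge c-C|t|/Q^2 .
\]
Since $n\ge Q^2$, the right side of \eqref{one} is at least $c\Var\big(n^{-1}\sum_tF_*(Z_t)\big)\ge cQ^2/n\ge cU^{-2\sigma}$.

In both cases the IMSE at $n=n_k$ is at least $cU_k^{-2\sigma}$, for every $j_n$. As $n_k\asymp U_k^{2(\sigma+1-\delta)}$, this is at least $cn_k^{-\sigma/(\sigma+1-\delta)}$, and the theorem follows.
\end{proof}

\end{document}
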